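\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\Co}{C^{\circ}}
\newcommand{\Do}{D^{\circ}}

\title{Optimal dividend regulation under voluntary capital injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a regulator who wants to make the bankruptcy of an insurance company unlikely. The regulator may commit to any history dependent dividend restriction, but cannot force the owner to supply capital. The owner maximizes discounted dividends net of proportionally costly capital injections, and breaks ties in favor of the regulator. The uncontrolled surplus is a L\'evy process with positive mean whose downward jumps satisfy a Cram\'er-type condition. We show that one of the following holds:
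(i) Bankruptcy can be made arbitrarily unlikely from every initial surplus $x>0$. This requires bounded claims.
(ii) The smallest bankruptcy probability is $e^{-Rx}$ up to a constant factor. This order is achieved by a corridor of constant width that rises linearly in time and is lowered by the losses that the owner is not asked to cover.
Except in one degenerate case, $R$ is strictly larger than the adjustment coefficient, so that a well chosen restriction is exponentially safer than a ban on dividends. In case (ii), corridors are exactly optimal if there are no downward jumps, and also in the Cram\'er--Lundberg model with exponential claims. They then also maximize the value of the company under any small feasible bound on the bankruptcy probability. For a Wiener process with drift, the L{\o}kka--Zervos threshold separates (i) from (ii), and $R$ solves an explicit equation.
\end{abstract}

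\section{Introduction}\label{intro}
Risk theory has two classical criteria. The probability of ruin, going back to Lundberg and Cram\'er, is the concern of policyholders and regulators. The present value of dividends, going back to De Finetti, is the concern of owners. Dividend restrictions are meant to make a company that is run by the second criterion perform well by the first.

Lindensj\"o and Lindskog \cite{LL} showed that such restrictions can fail once the owner is free to choose between injecting capital and accepting bankruptcy. In their model the surplus is a Wiener process with drift, and dividends are permitted only above a constant \emph{dividend payout barrier}. When capital is cheap, a high barrier turns a company that would have lived forever into one that is certain to go bankrupt. When capital is expensive, bankruptcy is certain under every finite barrier. The reason is that future dividends are the owner's only motive for supplying capital. This leaves three questions:
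\begin{itemize}
\item How small can the bankruptcy probability be made if \emph{every} rule is available, but capital injection is voluntary?
\item Which rule achieves this?
\item How much value must the owner give up for a prescribed level of safety?
\end{itemize}
A natural guess is that nothing is safer than forbidding dividends. The owner then injects nothing, and the bankruptcy probability is of the order $e^{-R_0x}$, where $x$ is the initial surplus and $R_0$ is the adjustment coefficient.

The contribution of the present paper is to answer these questions for L\'evy processes with positive mean and light-tailed downward jumps, see \eqref{ass}. The regulator can commit to a rule, and an indifferent owner does what the regulator prefers. No condition is placed on the shape of the jump distribution. Unless bankruptcy can be made arbitrarily unlikely, there is an exponent $R$ and a constant $d$ such that the smallest bankruptcy probability $\psi^*$ satisfies
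\[
e^{-R(x+d)}\le \psi^*(x)\le e^{-Rx},\qquad x\ge0,
\]
with $d=0$ if there are no downward jumps. Apart from one degenerate case, which we identify, $R>R_0$. The guess above is thus wrong by an exponential factor. The upper bound is achieved by a dividend payout barrier together with a capital requirement at a fixed distance below it. Both rise at a constant speed, and both are lowered after large losses. The same rules answer the third question for small bankruptcy probabilities, up to a shift of the initial surplus by $d$.

In the model of \cite{LL} with expensive capital the answer is
\[
\psi^*(x)=\exp\Big(-\frac{2\mu x}{(1-\theta)\sigma^2}\Big),
\]
where $\mu$ and $\sigma$ are the drift and the volatility, and $\theta\in(0,1)$ is the share of the losses at the capital requirement that the owner covers. With the drift, volatility and discount rate used in \cite{LL}, and a cost of $1.35$ per unit of injected capital, $\theta\approx1/2$. Optimal regulation then needs half as much initial surplus as a dividend ban for the same safety.

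Related work is discussed in Section \ref{prev}, and the problem is stated in Section \ref{setup}. Section \ref{corridors} constructs the rules described above. Section \ref{solution} compares them with all other rules; the main result is Theorem \ref{main}, and Section \ref{num} gives numbers. Section \ref{concl} concludes. Some proofs are placed in the appendix.

\subsection{Previous literature}\label{prev}
The alternative between always and never rescuing an unregulated company is due to L{\o}kka and Zervos \cite{LZ}; see \cite{RRS} for bounded dividend rates. With claims it can be optimal to cover only deficits up to a fixed size \cite{GK,AGLW}, a feature that reappears below. Obligatory injection is treated for L\'evy processes in \cite{APP,Noba}.

Constant dividend payout barriers were introduced in \cite{Paulsen} and combined with voluntary injection in \cite{LL}. The design of regulation is the subject of two recent papers. In \cite{AWZ} several placements of a liquidation zone and a no-dividend zone are compared in a diffusion model. In \cite{BCLW} the frontier between shareholder value and survival probability is computed by simulation within a parametric family of Basel III rules. The rules in these papers depend only on the current state. We know of no earlier result in this literature that optimizes over all rules.

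Dividend maximization under a bound on the ruin probability, without capital injection, is studied in \cite{Hipp}, and for a finite horizon in \cite{Grandits}; the solutions are found by iterative methods. Linearly rising dividend barriers go back to Gerber \cite{Gerber}. Investment and reinsurance are known to improve the Lundberg exponent \cite{GGS,HS}, and injections bought from a reinsurer can reduce the ruin probability \cite{NDL}. A reinsurer is however obliged to pay, while our owner is not. For classical Lundberg bounds see \cite{AA}.

Two ideas in our proofs come from other fields. The first is to describe contracts that one party may abandon \cite{TW} by a monotone Lagrange multiplier \cite{MM,MZ}. The second is to price proportional transaction costs by a martingale that stays between the two transaction prices \cite{JK}.

\section{Problem formulation and preliminaries}\label{setup}
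Let $(\Omega,\mathcal F,(\mathcal F_t),\P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Let $L$ be a L\'evy process with respect to $(\mathcal F_t)$ with $L_0=0$. Its downward jumps $\xi_t:=(\Delta L_t)^-$ are called \emph{claims}, and their L\'evy measure on $(0,\infty)$ is denoted by $\Pi$. Put $\kappa(r):=\log\E(e^{-rL_1})$. We assume throughout that, for some $\gamma\in(0,\infty]$,
\begin{equation}\label{ass}
\mu:=\E(L_1)\in(0,\infty),\qquad \kappa(r)<\infty\ \text{ for }0\le r<\gamma,\qquad \lim_{r\nearrow\gamma}\kappa(r)=\infty .
\end{equation}
In particular $L$ is not a subordinator, and $\kappa$ has a unique positive zero $R_0<\gamma$, the \emph{adjustment coefficient}. Upward jumps and a Gaussian part are allowed.

The owner has discount rate $\alpha>0$ and pays $k>1$ per unit of injected capital. A \emph{plan} is a pair $(C,D)$ of non-decreasing, right-continuous, adapted processes with $C_{0-}=D_{0-}=0$ and $\E\int_{[0,\infty)}e^{-\alpha t}(dC_t+dD_t)<\infty$. They are the accumulated injections and dividends. For $x\ge0$ let
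\[
X_t:=x+L_t+C_t-D_t,\qquad \hat X_t:=x+L_t+C_{t-}-D_{t-},\qquad \tau:=\inf\{t\ge0:\hat X_t<0\}.
\]
Thus $\hat X_t$ and $X_t$ are the surplus before and after the transactions at time $t$, and $\tau$ is the bankruptcy time. The owner's discounted cash flow and continuation values are
\[
\Phi_t:=\int_{[0,t]}e^{-\alpha t'}(dD_{t'}-k\,dC_{t'}),\quad Y_t:=e^{\alpha t}\E(\Phi_\infty-\Phi_t\mid\mathcal F_t),\quad \hat Y_t:=Y_t+\Delta D_t-k\Delta C_t,
\]
where $Y$ is taken right-continuous with left limits. The \emph{value} of the plan is $J:=\E(\Phi_\infty)=\hat Y_0$.

\begin{defi}
A plan is an \emph{admissible strategy} if it is constant on $[\tau,\infty)$, and if $\hat X_t\ge0$ and $X_t\ge0$ at every time $t$ at which $C$ or $D$ jumps.
\end{defi}

For an admissible strategy we have $X_t\ge0$ for $t<\tau$, and $-\xi_\tau\le X_\tau\le0$ and $Y_\tau=0$ on $\{\tau<\infty\}$. To \emph{abandon} a plan at a stopping time $T$ means to cancel all transactions on $[T,\infty)$. This preserves admissibility, and the resulting value is
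\begin{equation}\label{abandon}
\E(\Phi_{T-})=J-\E\big(e^{-\alpha T}\hat Y_T;\,T<\infty\big).
\end{equation}

\begin{defi}\label{reg}
A \emph{regulation} is a set of admissible strategies which is closed under abandonment at stopping times. A \emph{best response} to it is an element with maximal value. A strategy is \emph{attainable} if it is a best response to some regulation.
\end{defi}

The main problem of the present paper is to find
\begin{align}
\psi^*(x)&:=\inf\{\P(\tau<\infty):(C,D)\text{ attainable}\},\label{prob1}\\
V(x;\varepsilon)&:=\sup\{J:(C,D)\text{ attainable},\ \P(\tau<\infty)\le\varepsilon\},\label{prob2}
\end{align}
together with regulations that achieve these values.

\begin{rem}
Definition \ref{reg} asks only that the owner may always stop transacting. It covers the condition $\int\ind{X_t<b}dD_t=0$ of \cite{Paulsen,LL}, barriers that depend on time and on the past, bounds on dividend rates, and randomized rules. The regulator commits to the rule at time $0$. If there are several best responses, then \eqref{prob1} and \eqref{prob2} select the one preferred by the regulator, as is customary in principal--agent problems. A claim that makes the surplus negative causes bankruptcy at once.
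\end{rem}

A plan is called \emph{self-enforcing} if a.s.\ $\hat Y_t\ge0$ for all $t$. Taking right limits, we then also have $Y\ge0$.

\begin{lem}\label{basic}
\begin{enumerate}[label=(\Roman*)]
\item An admissible strategy is attainable if and only if it is self-enforcing.
\item There is a constant $K\ge0$ such that $Y_t\le X_t+K$ for $t<\tau$, for all $x$ and all admissible strategies.
\end{enumerate}
\end{lem}
\begin{proof}
(I) For a best response, \eqref{abandon} gives $\E(e^{-\alpha T}\hat Y_T;T<\infty)\ge0$ for all stopping times $T$. The optional section theorem gives $\hat Y\ge0$. Conversely, by \eqref{abandon}, a self-enforcing strategy is a best response to the set of its abandoned versions, $T=\infty$ included.

(II) For $t<\tau$ and $h\ge0$, admissibility shows that $D-C$ increases over $(t,t+h]$ by at most $X_t+\sup_{h'\le h}(L_{t+h'}-L_t)$. Use $k>1$ and integrate by parts. This gives the claim with $K=\alpha\int_0^\infty e^{-\alpha h}\E(\sup_{h'\le h}L_{h'})\,dh$, which is finite since $\E|L_1|<\infty$.
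\end{proof}

\subsection{Preliminaries}\label{prelim}
For $r\in[R_0,\gamma)$, $w>0$ and $s\in[0,w]$, let
\begin{equation}\label{sk}
Z_t:=L_t-\alpha t/r,\qquad S_t=s+Z_t+I_t-\Do_t\in[0,w]
\end{equation}
be the two-sided Skorokhod reflection. Here $I$ and $\Do$ are non-decreasing and start at $0$, the measure $dI$ is carried by $\{t:S_t=0\}$, and $d\Do$ is carried by $\{t:S_t=w\}$. Moreover, $\Delta I_t\le\xi_t$, and the evolution after time $t$ depends only on $S_t$ and on the later increments of $L$. We write $\E_s$ when the starting point matters. We use the following facts.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} The map $s+Z\mapsto(S,I,\Do)$ is continuous for locally uniform convergence \cite[Section 14.8]{Whitt}. By scaling, $(S,I,\Do)$ is pathwise continuous in $(r,w,s)$.
\item\label{P2} If $r\le r'$, $w\le w'$ and $s\le s'$, then $S\le S'$ and $I-I'$ is non-decreasing. If also $w=w'$, then ${\Do}'-\Do$ is non-decreasing.
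\item\label{P3} $\E(e^{qI_t})<\infty$ for all $q<\gamma$ and $t\geq 0$, and $\E(I_t)$ grows at most linearly.
\end{enumerate}
For step functions, \ref{P2} follows by induction from the fact that a step $y$ moves $S$ to $((S+y)\vee0)\wedge w$, adds $(S+y)^-$ to $I$ and adds $(S+y-w)^+$ to $\Do$. The general case follows from \ref{P1}. Fact \ref{P3} is proved in the appendix.

By a \emph{local submartingale} we mean the sum of a local martingale and a non-decreasing right-continuous adapted process. The latter may jump at time $0$, and the \emph{initial value} is the value before that jump. Local supermartingales are understood in the same way.

\section{Corridor strategies}\label{corridors}
We consider plans that keep the surplus in a moving interval of width $w$, and $S$ will be the position within the interval. The push $I$ at the lower end is split in two. One part is paid by the owner, and the other part lowers the interval.

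\subsection{Calibrated corridors}
A \emph{corridor} is a quadruple $(r,w,a,\theta)$ with \emph{rate} $r\in[R_0,\gamma)$ and with $w>0$, $a\ge0$ and $\theta\in[0,1]$, where $\theta=1$ if $a>0$. With $I^c$ the continuous part of $I$, put
\[
\Co_t:=\theta I^c_t+\sum_{t'\le t}(\Delta I_{t'}\wedge a),\qquad U:=I-\Co,\qquad \lambda_t:=e^{-\alpha t+rU_t}.
\]
By \ref{P3}, $(\Co,\Do)$ is a plan. It runs forever, since for the moment we ignore bankruptcy. Denote its value by $u(s)$, and let
\[
B:=u(0)-ka .
\]
Consider two starting points $s\le s'$. By \ref{P2} and \eqref{sk},
\begin{equation}\label{couple}
\Co-{\Co}',\quad U-U',\quad {\Do}'-\Do\quad\text{are non-decreasing, with sum at most }s'-s.
\end{equation}
Hence $u$ is non-decreasing and Lipschitz continuous, and the continuation value of the plan is $u(S_t)$. At a jump of $U$ we have $S=0$ and $\Delta\Co=a$. The continuous part of $dU$ is carried by $\{S=0\}$ and vanishes unless $a=0$. Consequently
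\begin{equation}\label{slack}
\hat Y^\circ_t=u(S_t)+\Delta\Do_t-k\Delta\Co_t\ge B,\quad\text{with equality for $dU$-a.e.\ }t .
\end{equation}
We also note that \eqref{sk} can be written as
\begin{equation}\label{net}
\Do_t-\Co_t=s-S_t+L_t+r^{-1}\log\lambda_t .
\end{equation}

\begin{defi}
A corridor is \emph{balanced} if there is a continuous non-increasing function $p$ on $[0,w]$ with $p(0)=k$ and $p(w)=1$ such that
\[
N_t:=\lambda_t\,p(S_t)
\]
is a martingale for every starting point. It is \emph{calibrated} if in addition $B=0$.
\end{defi}

One may think of $\lambda_t$ as the regulator's price of a unit paid to the owner, and of $N_t$ as the price of a unit of surplus. The condition $B=0$ says that the interval is lowered only when the owner is on the verge of leaving. The following result is proved in the appendix.

\begin{thm}\label{exist}
Suppose that no calibrated corridor exists. Then $\gamma=\infty$, the claims are bounded by $\mu/(\alpha k)$, and for every $r>R_0$ there is a balanced corridor with rate $r$ and $B>0$.
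\end{thm}

The next identity allows a corridor to be compared with an arbitrary plan. Note that $N$ and $\lambda$ do not depend on that plan.

\begin{lem}\label{key}
Fix a balanced corridor and a starting point $s$, and let $A_t:=\int_{(0,t]}e^{-\alpha t'}d(e^{rU_{t'}})$. For any plan $(C,D)$, the process $\Gamma:=N(D-C)+\lambda Y$ satisfies
\begin{equation}\label{keyeq}
\Gamma_t=J+M_t+\int_{[0,t]}(N-\lambda)\,dD+\int_{[0,t]}(k\lambda-N)\,dC+\int_{(0,t]}\hat Y\,dA,
\end{equation}
where $M$ is a local martingale with $M_0=0$. In particular:
\begin{enumerate}[label=(\Roman*)]
\item For a self-enforcing plan, $\Gamma$ is a local submartingale with initial value $J$.
\item For $(\Co,\Do)$, the process $\Gamma^\circ-BA$ is a local martingale starting at $u(s)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\bar M_t:=\E(\Phi_\infty\mid\mathcal F_t)$. Then $\lambda Y=e^{rU}(\bar M-\Phi)$ and $\bar M_t-\Phi_{t-}=e^{-\alpha t}\hat Y_t$. Integration by parts gives
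\begin{align*}
d(\lambda Y)&=e^{rU_-}d\bar M+\hat Y\,dA-\lambda\,(dD-k\,dC),\\
d\big(N(D-C)\big)&=(D-C)_-\,dN+N\,(dD-dC).
\end{align*}
Adding these yields \eqref{keyeq}, which at $t=0$ is the definition of $\hat Y_0$. Item (I) follows from $\lambda\le N\le k\lambda$. For (II), note that $N=\lambda$ when $S=w$ and $N=k\lambda$ when $S=0$, and use \eqref{slack}.
\end{proof}

For a calibrated corridor we write $R$ for the rate and define
\begin{equation}\label{vdef}
z(s):=a+s+\frac1R\log\frac{p(s)}k,\qquad v(y):=\min_{s\in[0,w]}\big\{u(s)+p(s)(y-z(s))\big\},\quad y\in\mathbb R .
\end{equation}
The function $v$ is concave, with slopes in $[1,k]$.

\begin{lem}\label{props}
For a calibrated corridor the following holds.
\begin{enumerate}[label=(\Roman*)]
\item $v(z(s))=u(s)$ for $s\in[0,w]$. Moreover, $v(y)=ky$ for $y\le a$, and $v(y)=u(w)+y-z(w)$ for $y\ge z(w)$. In particular $v(0)=0$.
\item $N_t\to0$ a.s.\ as $t\to\infty$, for every starting point.
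\end{enumerate}
\end{lem}
\begin{proof}
(I) Take any $s,s'\in[0,w]$, and mark the processes started from $s'$ with a prime. The plan $({\Co}',{\Do}')$ is self-enforcing by \eqref{slack}. Apply Lemma \ref{key} to this plan and to $(\Co,\Do)$, in both cases with $N$ and $\lambda$ started from $s$. By \eqref{net}, the difference
\[
N_t\big(s'-s-S'_t+S_t+U'_t-U_t\big)+\lambda_t\big(u(S'_t)-u(S_t)\big)
\]
is a local submartingale with initial value $u(s')-u(s)$. By \eqref{couple} it is bounded in absolute value by a multiple of the martingale $N$, so it is a submartingale. Let $\zeta$ be the first time at which $S=S'$. From $\zeta$ on the two processes agree, and $U'-U=R^{-1}\log(N'/N)$. Since $\log(N'/N)$ is bounded, we obtain
\[
u(s')-u(s)\le\E\Big(N_t\Big(s'-s+\frac1R\log\frac{N'_t}{N_t}\Big)\Big)+\mathrm{const}\cdot\E(N_t;\zeta>t).
\]
Choose $t_0$ with $\eta:=\P(Z_{t_0}<-w)>0$. If $Z_{t+t_0}-Z_t<-w$, then the larger of $S$ and $S'$ visits $0$, so $\zeta\le t+t_0$. Also $N_{t+t_0}\ge N_te^{-\alpha t_0}/k$. Hence
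\[
\E(N_{t+t_0};\zeta>t+t_0)\le(1-\eta e^{-\alpha t_0}/k)\,\E(N_t;\zeta>t),
\]
and the error term tends to zero. Jensen's inequality under the measure $(N_t/N_0)\,d\P$ gives $\E(N_t\log(N'_t/N_t))\le p(s)\log(p(s')/p(s))$. We conclude that
\[
u(s')\le u(s)+p(s)\big(z(s')-z(s)\big),
\]
which means that $v(z(s'))=u(s')$. The lines in \eqref{vdef} with $s=0$ and $s=w$ have the extreme slopes $k$ and $1$. They therefore attain the minimum to the left of $z(0)=a$ and to the right of $z(w)$, respectively. Finally recall that $u(0)=ka$.

(II) The positive martingale $N$ converges a.s. Suppose first that $Z$ is not non-increasing. Then it is not monotone, so $S$ visits both $0$ and $w$ at arbitrarily large times. On a passage from $0$ to $w$, after the last visit to $0$, the process $\lambda$ decreases while $p(S)$ goes from $k$ to $1$. Thus $N$ falls by a factor of at least $k$ at arbitrarily large times, and the limit is $0$. If $Z$ is non-increasing, then $\Do=0$. Now $B=0$ forces $\Co=0$ for $s=0$, and hence for all $s$ by \eqref{couple}. By \eqref{net}, $\log N_t+RL_t$ is bounded, and $L_t\to\infty$.
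\end{proof}

\subsection{Corridor regulation}
Fix a balanced corridor with $B\ge0$, an initial surplus $x\ge0$ and a number $m_0\in[0,x]$. Start $S$ at the point $s_0\in[0,w]$ nearest to $x-m_0-a$, and put
\[
m_t:=m_0+\alpha t/r-U_t,\qquad \ell_t:=m_t+a .
\]
These processes are functionals of $L=X-x-C+D$, which the regulator observes. The \emph{corridor regulation} consists of the admissible strategies that satisfy
\begin{equation}\label{correg}
\int_{[0,\infty)}\ind{X_t<\ell_t+w\ \text{or}\ t\ge T}\,dD_t=0,\qquad T:=\inf\{t\ge0:X_t<\ell_t\}.
\end{equation}
In words, $\ell_t+w$ is a dividend payout barrier, and an owner who fails to meet the capital requirement $\ell_t$ loses the right to dividends for good. Only dividends are restricted.

Let $(C^*,D^*)$ be $(\Co,\Do)$ plus the initial transactions $C^*_0:=(x-m_0-a)^-\le a$ and $D^*_0:=(x-m_0-a-w)^+$. Its surplus is $X^*=\ell+S$. The \emph{corridor strategy} is this plan, abandoned at $\rho:=\inf\{t:\hat X^*_t<0\}$.

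\begin{thm}\label{implement}
Let $\delta:=e^{-rm_0}p(s_0)/k$.
\begin{enumerate}[label=(\Roman*)]
\item The corridor strategy is admissible and self-enforcing, and $\E(e^{r|X_\tau|};\tau<\infty)\le\delta$.
\item If the corridor is calibrated, then the corridor strategy is a best response to \eqref{correg}, and its value is $v(x+R^{-1}\log\delta)$.
\end{enumerate}
\end{thm}
\begin{proof}
(I) As in \eqref{slack}, we have $\hat Y^*_t\ge B$ and $\hat X^*_t\ge m_t$ for all $t$, with equality for $dU$-a.e.\ $t$. Since $m_0\ge0$ and $m$ decreases only through $U$, it follows that $\rho=\inf\{t:m_t<0\}$.

Let $\rho<\infty$. If $m_\rho<0$, then $U$ jumps at $\rho$. If $m_\rho=0$, then $U$ increases in every right neighborhood of $\rho$. This implies $S_\rho=0$, and also $a=0$, because $U$ is a step function when $a>0$. In both cases
\[
S_\rho=0,\qquad \hat X^*_\rho=m_\rho,\qquad \hat Y^*_\rho=B .
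\]
As $S_\rho=0$, no dividends are due at $\rho$ or shortly afterwards. Abandonment therefore does not postpone bankruptcy, and $\tau=\rho$. Before $\rho$ both $\hat X^*$ and $X^*$ are at least $m\ge0$, so the strategy is admissible. Abandonment lowers $\hat Y^*_t$ for $t<\rho$ by at most $B$, so the strategy is self-enforcing. Finally, $e^{-rm_t}p(S_t)/k=e^{-rm_0}N_t/k$ is a positive martingale which starts at $\delta$ and equals $e^{r|X_\tau|}$ at $\tau$.

(II) Now $B=0$, so the corridor strategy has the same value as $(C^*,D^*)$, namely $J^*=u(s_0)+D^*_0-kC^*_0$. Since $x+R^{-1}\log\delta=z(s_0)+D^*_0-C^*_0$, Lemma \ref{props} gives the stated formula.

Let $(C,D)$ satisfy \eqref{correg}, and put $Q:=X-X^*=(C-C^*)-(D-D^*)$. Consider times $t<T$. Where $C^*$ increases we have $X^*_t=\ell_t\le X_t$. Where $D$ increases we have $X_t\ge\ell_t+w\ge X^*_t$. Hence
\[
Q_t^-\le\int_{[0,t]}\ind{Q<0}\,(dC^*+dD)=0,\qquad t<T .
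\]
Let $\bar Q\ge0$ be $Q$ frozen just before $T$. The process $n_t:=e^{-\alpha t}p(S_t)=N_te^{-RU_t}$ is a supermartingale, and $\int_{[0,t]}n\,d\bar Q=n_t\bar Q_t-\int_{(0,t]}\bar Q_-\,dn$. Localization and dominated convergence give $\E\int_{[0,T)}n\,dQ\ge0$. On the other hand, $1\le p(S)\le k$, with $p(S)=k$ where $C^*$ increases and $p(S)=1$ where $D^*$ increases. This gives $n\,dQ\le d\Phi^*-d\Phi$. No dividends are paid from $T$ on, so by \eqref{abandon},
\[
J\le\E(\Phi_{T-})\le\E(\Phi^*_{T-})\le J^*.\qedhere
\]
\end{proof}

\section{Solution to the main problem}\label{solution}
Corridor regulations form a very small class among all regulations. The following theorem shows that the regulator gains at most a constant factor by leaving this class. Nothing at all is gained if bankruptcy is weighted by the exponential of the deficit, as in the classical Lundberg identity.

\begin{thm}[Main result]\label{main}
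Assume \eqref{ass}. For problems \eqref{prob1} and \eqref{prob2} one of the following holds.
\begin{enumerate}[label=(\Roman*)]
\item\label{caseI} There is no calibrated corridor. Then the claims are bounded by $\mu/(\alpha k)$, and $\psi^*(x)=0$ for all $x>0$.
\item\label{caseII} There is a calibrated corridor, and all such corridors have the same rate $R$. With $v$ from \eqref{vdef}, we then have for all $x\ge0$:
\begin{enumerate}[label=(\Roman{enumi}.\alph*),ref=(\Roman{enumi}.\alph*)]
\item\label{IIa} For every attainable strategy, $\Psi:=\E(e^{R|X_\tau|};\tau<\infty)$ satisfies
\[
\Psi\ge e^{-Rx}\qquad\text{and}\qquad J\le v\big(x+R^{-1}\log\Psi\big).
\]
For $\delta=e^{-Rx}$, and for every $\delta\in[e^{-Rx},1/k]$, there is a corridor regulation with a best response for which $\Psi=\delta$ and $J=v(x+R^{-1}\log\delta)$.
\item\label{IIb} There is a constant $d\in[0,\infty)$, independent of $x$ and $\varepsilon$, such that
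\begin{gather*}
e^{-R(x+d)}\le\psi^*(x)\le e^{-Rx},\\
v\big(x+R^{-1}\log\varepsilon\big)\le V(x;\varepsilon)\le v\big(x+d+R^{-1}\log\varepsilon\big),\qquad e^{-Rx}\le\varepsilon\le1/k .
\end{gather*}
The bounds that do not involve $d$ are achieved by corridor regulations. If $L$ has no downward jumps, then $d=0$.
\item\label{IIc} $R>R_0$, unless $t\mapsto L_t-\alpha t/R_0$ is a.s.\ non-increasing, in which case $R=R_0$.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{rem}
The exception in \ref{IIc} cannot occur if $L$ has upward jumps or paths of unbounded variation. In the Cram\'er--Lundberg model with premium rate $c$ it occurs exactly when $\alpha\ge cR_0$, that is, when the owner is sufficiently impatient.
\end{rem}

The next two results are proved in the appendix. For a Wiener process with drift, let $k^*$ be the derivative at zero of the optimal value function of the dividend problem without injection and regulation. This is the L{\o}kka--Zervos threshold: for $k\le k^*$ an unregulated owner has an optimal strategy without bankruptcy, see \cite{LZ} and \cite[Theorem 4.1]{LL}. Hence $\psi^*=0$ for such $k$.

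\begin{cor}\label{wiener}
Let $L_t=\mu t+\sigma W_t$, where $W$ is a Wiener process and $\sigma>0$, so that $R_0=2\mu/\sigma^2$. Suppose $k>k^*$. Then case \ref{caseII} holds, and $R$ is the unique solution in $(R_0,\infty)$ of
\begin{equation}\label{Req}
\log k=\int_0^{R_0}\frac{\sigma^2q\,dq}{2\alpha(1-q/R)+2\mu q-\sigma^2q^2}.
\end{equation}
It decreases strictly from $\infty$ to $R_0$ as $k$ increases from $k^*$ to $\infty$. A calibrated corridor is given by
\begin{equation}\label{weq}
a=0,\qquad\theta=1-\frac{R_0}R,\qquad w=\int_0^{R_0}\frac{\sigma^2\,dq}{2\alpha(1-q/R)+2\mu q-\sigma^2q^2}.
\end{equation}
We have $\psi^*(x)=e^{-Rx}$, and $V(x;\varepsilon)=v(x+R^{-1}\log\varepsilon)$ for $e^{-Rx}\le\varepsilon\le1/k$. If in addition $x+R^{-1}\log(k\varepsilon)\ge w$, then
\[
V(x;\varepsilon)=\frac\mu\alpha+x-w+\frac{\log(k\varepsilon)}R .
\]
\end{cor}

\begin{rem}
In Corollary \ref{wiener}, an owner who follows the corridor strategy faces the dividend payout barrier
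\[
m_0+w+\frac{\alpha}{R}\,t-\frac{R_0}{R-R_0}\,C_t,\qquad t<\tau .
\]
The optimal barrier thus rises linearly in time and falls linearly in the capital injected so far. The choice $m_0=x$ minimizes the bankruptcy probability, and smaller values of $m_0$ trade safety for value. The other parameters depend neither on $x$ nor on $\varepsilon$.
\end{rem}

\begin{cor}\label{expo}
Let $L$ be a Cram\'er--Lundberg process with positive mean and exponentially distributed claims with mean $1/\gamma$. Then case \ref{caseII} holds for every $k>1$, and
\[
\psi^*(x)=\Big(1-\frac R\gamma\Big)e^{-Rx},\qquad V\Big(x;\Big(1-\frac R\gamma\Big)\delta\Big)=v\big(x+R^{-1}\log\delta\big)\quad\text{for }e^{-Rx}\le\delta\le1/k .
\]
These values are attained by corridor regulations.
\end{cor}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose there is no calibrated corridor. Theorem \ref{exist} gives the bound on the claims. Together with Theorem \ref{implement} for $m_0=x$ and Lemma \ref{basic}, it also gives $\psi^*(x)\le e^{-rx}$ for all $r>R_0$. This proves \ref{caseI}. From now on we fix a calibrated corridor with rate $R$.

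\emph{Step 1: A submartingale.} Take an attainable, hence self-enforcing, strategy $(C,D)$. Start $S$ from an arbitrary $s\in[0,w]$. Let
\[
g_s(y):=z(s)+\frac{y-u(s)}{p(s)}
\]
be the inverse of the affine function with index $s$ in \eqref{vdef}. Put
\[
\Xi_t:=X_t-g_{S_t}(Y_t),\qquad \Xi_{0-}:=x-g_s(J).
\]
Since $v(0)=0$ we have $g_s(0)\le0$. Thus $-K'\le g_s(y)\le y$ for all $s$ and all $y\ge0$, where $K':=\max_s|g_s(0)|$. With Lemma \ref{basic} we obtain
\begin{equation}\label{Xi}
-K\le\Xi_t\le X_t+K'\quad\text{for }t<\tau,\qquad\qquad \Xi_\tau\ge X_\tau\quad\text{on }\{\tau<\infty\}.
\end{equation}
By the definition of $z$, equation \eqref{net} reads $\Do-\Co=L+z(s)-z(S)+R^{-1}\log(N/N_0)$. Also $D-C=x+L-X$ and $\lambda=N/p(S)$. The processes in Lemma \ref{key} therefore satisfy
\[
\Gamma-\Gamma^\circ=N\big(x-z(s)-\Xi-R^{-1}\log(N/N_0)\big).
\]
This is a local submartingale with initial value $J-u(s)=N_0(x-z(s)-\Xi_{0-})$. Multiply by $R$ and add a constant multiple of the martingale $N$. We find that
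\begin{equation}\label{G}
G:=N\,(1-\log N-R\,\Xi)
\end{equation}
is a local submartingale with initial value $N_0(1-\log N_0-R\,\Xi_{0-})$. Replacing $N$ by $\beta N$, for a constant $\beta>0$, changes $G$ to $\beta G-(\beta\log\beta)N$. We may thus rescale $N$ so that $N_0$ is any positive number.

\emph{Step 2: Bounds for all attainable strategies.} We use the elementary identity
\begin{equation}\label{leg}
\max_{n>0}\,n(1-\log n+y)=e^y,\qquad y\in\mathbb R .
\end{equation}
By \eqref{Xi} and \eqref{leg},
\begin{align*}
G_t&\le N_t(1-\log N_t+RK)\le e^{RK},\qquad t<\tau,\\
G_\tau&\le N_\tau(1-\log N_\tau+R|X_\tau|)\le\min\big\{e^{R|X_\tau|},\ 1+RN_\tau|X_\tau|\big\}.
\end{align*}
Lemma \ref{over} in the appendix gives $\E(N_\tau|X_\tau|;\tau<\infty)\le dN_0$, with $d=0$ if there are no claims. Thus $G_{t\wedge\tau}$ is bounded above by an integrable variable, uniformly in $t$. On $\{\tau=\infty\}$ we have $\limsup_tG_t\le0$, since $N_t\to0$. Localize and apply Fatou's lemma to obtain
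\[
N_0(1-\log N_0-R\,\Xi_{0-})\le\min\big\{\Psi,\ \P(\tau<\infty)+RdN_0\big\}.
\]
Optimizing over $N_0$ in each of the two inequalities, again by \eqref{leg}, gives
\[
\Psi\ge e^{-R(x-g_s(J))},\qquad \P(\tau<\infty)\ge e^{-R(x+d-g_s(J))}.
\]
Solve for $J$ and minimize over $s$. The result is
\begin{equation}\label{upper}
J\le v\big(x+R^{-1}\log\Psi\big),\qquad J\le v\big(x+d+R^{-1}\log\P(\tau<\infty)\big).
\end{equation}
Since $J\ge0=v(0)$ and $v$ is strictly increasing, both arguments of $v$ are non-negative. This proves the inequalities in \ref{IIa} and those in \ref{IIb} that involve $d$.

\emph{Step 3: Attainment.} The number $\delta$ in Theorem \ref{implement} is continuous in $m_0\in[0,x]$. It equals $e^{-Rx}$ at $m_0=x$ and is at least $1/k$ at $m_0=0$. Hence it takes all the values in \ref{IIa}. The corridor strategy is a best response with $\P(\tau<\infty)\le\Psi\le\delta$ and $J=v(x+R^{-1}\log\delta)$, and \eqref{upper} forces $\Psi=\delta$. This completes \ref{IIa} and \ref{IIb}. It also shows that $R=-\lim_{x\to\infty}x^{-1}\log\psi^*(x)$ does not depend on the corridor.

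\emph{Step 4: Comparison with $R_0$.} Suppose $L_t-\alpha t/R_0$ is non-increasing. For the corridor $(R_0,R_0^{-1}\log k,0,0)$ we have $\Co=\Do=0$, so $B=0$. With $p(s)=ke^{-R_0s}$, equation \eqref{net} gives $N_t=ke^{-R_0(s+L_t)}$, which is a martingale. This corridor is calibrated, and so $R=R_0$.

Otherwise, choose $n$ with $ke^{-R_0n}<1$. We can then choose $t>0$, and afterwards $x$, such that
\[
E:=\Big\{L_t-\alpha t/R_0>n,\ \inf_{t'\le t}L_{t'}\ge-x\Big\}
\]
has positive probability. Let the owner inject $\eta$ at time $0$, receive $\eta ke^{\alpha t}/\P(E)$ at time $t$ on $E$, and do nothing else. For small $\eta>0$ this is admissible and self-enforcing. Since $e^{-R_0L}$ is a martingale,
\begin{align*}
\E(e^{R_0|X_\tau|};\tau<\infty)&\le\E(e^{-R_0X_{t\wedge\tau}})
=e^{-R_0(x+\eta)}\Big(1+\E(e^{-R_0L_t};E)\big(e^{R_0\eta ke^{\alpha t}/\P(E)}-1\big)\Big)\\
&\le e^{-R_0(x+\eta)}\big(1+R_0\eta ke^{-R_0n}+o(\eta)\big).
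\end{align*}
This is less than $e^{-R_0x}$ for small $\eta$. By \ref{IIa} we get $R\ne R_0$, and hence $R>R_0$.
\end{proof}

\subsection{Numerical illustration}\label{num}
We take the Wiener model with $\mu=0.04$, $\sigma^2=0.15$ and $\alpha=0.05$, as in \cite{LL}. Then $R_0\approx0.533$ and $k^*\approx1.221$. Table \ref{tab} is computed from \eqref{Req} and \eqref{weq}. For each cost in the table, the owner's optimal strategy under a finite constant barrier leads to certain bankruptcy \cite[Theorem 4.1]{LL}.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc|c}
cost $k$ & 1.269 & 1.350 & 1.450 & 1.606 & dividend ban\\ \hline
exponent relative to $R_0$ & 4 & 2 & 1.5 & 1.25 & 1\\
owner's share $\theta$ & 0.75 & 0.50 & 0.33 & 0.20 & --\\
width $w$ & 0.85 & 1.01 & 1.19 & 1.42 & --\\
required surplus & 2.48 & 4.97 & 6.62 & 7.95 & 9.93
\end{tabular}
\caption{Optimal regulation for different injection costs. The last row is the smallest initial surplus for which the bankruptcy probability can be kept at $0.5\%$.}\label{tab}
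\end{table}

\section{Conclusions and future research}\label{concl}
The right to dividends is the only means the regulator has of paying the owner for capital. A ban leaves it unused, and a constant barrier hands it out regardless of what the owner has contributed. A corridor grants dividends after good results, when a unit of surplus has little effect on the bankruptcy probability. In return it obtains injections after bad results, when a unit has a larger effect. The owner thereby acts as a reinsurer who is free to leave at any time. The corridor is lowered exactly when the owner would otherwise do so. By Theorem \ref{main} this improves the Lundberg exponent for every injection cost, outside the exception in \ref{IIc}, and no other rule improves it further.

Several questions remain. For general claim distributions we have determined $\psi^*$ only up to a constant factor, and $R$ only implicitly through calibration. We have not treated tolerances $\varepsilon>1/k$. Other topics are heavy-tailed claims, fixed injection costs, and a regulator who cannot commit.

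\section{Appendix}\label{app}
For a stopping time $T$ and $q\in[0,\gamma)$, $\beta>0$, $n>0$, the compensation formula gives
\begin{equation}\label{comp}
\E\big(e^{-\beta T+q\xi_T};T<\infty\big)\le e^{qn}\,\E(e^{-\beta T})+\frac1\beta\int_{(n,\infty)}e^{q\xi}\,\Pi(d\xi).
\end{equation}

\medskip\noindent\textbf{Proof of \ref{P3}:}
Let $T_0:=0$ and $T_{j+1}:=\inf\{t>T_j:|Z_t-Z_{T_j}|\ge w/3\}$. On $[T_j,T_{j+1})$ the oscillation of $Z$ is less than $w$. Hence $S$ does not visit both endpoints there, and $I$ grows by less than $w$ on $(T_j,T_{j+1})$. On $\{T_j\le t<T_{j+1}\}$ we thus have $I_t\le(j+1)w+\xi_{T_1}+\dots+\xi_{T_j}$. For $q\in[0,\gamma)$, the strong Markov property gives
\[
\E(e^{qI_t})\le e^{qw+\beta t}\sum_{j\ge0}\Big(e^{qw}\,\E\big(e^{-\beta T_1+q\xi_{T_1}}\big)\Big)^j .
\]
By \eqref{comp} the series converges for large $\beta$. By \ref{P2}, $\E_s(I_{t+1}-I_t)\le\E_0(I_1)$, which gives linear growth. \qed

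\medskip\noindent\textbf{Proof of Theorem \ref{exist}:}
We parametrize corridors by $(r,w,c)$, where $c\ge0$, $\theta=c\wedge1$ and $a=(c-1)^+$.

\emph{Step 1: Continuity.} Let $(r_n,w_n,s_n)\to(r,w,s)$, and consider the componentwise minimum of the two triples. By \ref{P2}, its measure $dI$ dominates those of both triples. By \ref{P1}, the three masses of $[0,t]$ have the same limit. Hence $dI$ on $[0,t]$ is pathwise continuous in $(r,w,s)$ in total variation. It follows that $\Co_t$ and $U_t$ are pathwise continuous in $(r,w,c,s)$. Locally in the parameters, $I$ is dominated by a single process that satisfies \ref{P3}. Dominated convergence shows that $B$ is continuous, and it also justifies the limits in the next step.

\emph{Step 2: An eigenfunction.} The operators $P_tf(s):=\E_s(e^{rU_t}f(S_t))$ form a semigroup. By \eqref{couple}, $f=P_t1$ satisfies
\begin{equation}\label{lip}
e^{-r(s'-s)}f(s)\le f(s')\le f(s),\qquad 0\le s\le s'\le w .
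\end{equation}
Hence $t\mapsto\log P_t1(0)$ is subadditive, and it becomes superadditive when $rw$ is subtracted. It is also non-decreasing. So there is $\Lambda\ge0$ with
\[
\Lambda t\le\log P_t1(0)\le\Lambda t+rw,\qquad t\ge0 .
\]
As a locally uniform limit, $\Lambda$ is continuous in $(r,w,c)$. The functions $n^{-1}\int_0^ne^{-\Lambda t}P_t1\,dt$ satisfy \eqref{lip} and take values in $[e^{-rw},e^{rw}]$. For fixed $t'$, the operator $e^{-\Lambda t'}P_{t'}$ changes them by $O(1/n)$. The Arzel\`a--Ascoli theorem gives a positive function $p$ that satisfies \eqref{lip} and $P_tp=e^{\Lambda t}p$ for all $t$. Then $e^{-\Lambda t+rU_t}p(S_t)$ is a martingale. We normalize by $p(w)=1$.

This $p$ is unique. Indeed, let $\tilde p$ be another positive continuous eigenfunction for $\Lambda$, and put $f:=\tilde p-p\min(\tilde p/p)\ge0$. Started at a zero of $f$, the martingale $e^{-\Lambda t+rU_t}f(S_t)$ vanishes identically. Since $S$ reaches $0$ with positive probability, $f(0)=0$. So $\tilde p/p$ is minimal at $0$. By symmetry it is also maximal there, and hence constant.

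Along a convergent sequence of parameters, the eigenfunctions, rescaled to $[0,1]$, are bounded and equicontinuous by \eqref{lip}. By Step 1 each limit point is an eigenfunction for the limiting parameters. Uniqueness now shows that $p(0)$ is continuous in $(r,w,c)$. The corridor is balanced if $\Lambda=\alpha$ and $p(0)=k$.

\emph{Step 3: Signs on the faces of a box.} Fix $r_1\in(R_0,\gamma)$ and let $r\in[R_0,r_1]$.
\begin{enumerate}[label=(\alph*)]
\item \emph{If $c=0$, then $\Lambda\ge\alpha$.} For $s=0$ we have $U=I\ge-Z$, so $\Lambda\ge\kappa(r)+\alpha\ge\alpha$.

\item \emph{There is $c_1$ such that $\Lambda<\alpha$ if $c=c_1$, for all $r$ and $w$.} For $a>0$ we have $U_t\le\sum_{t'\le t}(\xi_{t'}-a)^+$. Hence $\Lambda\le\int(e^{r_1(\xi-a)^+}-1)\,\Pi(d\xi)$, which tends to $0$ as $a\to\infty$.

\item \emph{If $w=w_0:=r_1^{-1}\log k$, then $p(0)\le k$.} This follows from \eqref{lip}.

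\item \emph{There is $w_1>w_0$ such that $p(0)>k$ if $w=w_1$ and $\Lambda=\alpha$.} Start $S$ at $w$, and let $T$ be its first visit to $0$. Then $U=0$ before $T$, and $U_T\le\xi_T$. Optional stopping at $t\wedge T$, with $t\to\infty$, gives
\[
1\le p(0)\,\E_w\big(e^{-\alpha T+r_1\xi_T};T<\infty\big).
\]
The time $T$ is at least the first time at which $L_t-\alpha t/R_0$ lies $w$ or more below its running supremum. That time tends to infinity with $w$. By \eqref{comp}, with first $n$ and then $w$ large, the expectation is below $1/k$, uniformly in $r$ and $c$.

\item \emph{A balanced corridor with $r=R_0$ has $B\ge0$.} By \eqref{net} and \eqref{leg} there are constants $K_1,K_2$ with
\[
\Gamma^\circ\ge R_0^{-1}N\,(\log N+R_0L-K_1)\ge-K_2e^{-R_0L}.
\]
Suppose $B<0$. By Lemma \ref{key}, $\Gamma^\circ-BA+K_2e^{-R_0L}$ is a local martingale, and it dominates $|B|A\ge0$. So it is a supermartingale, and $\E(A_t)$ is bounded. But $A_t=\lambda_t-1+\alpha\int_0^t\lambda_{t'}dt'$ and $\E(\lambda_t)\ge\E(N_t)/k\ge1/k$, a contradiction.
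\end{enumerate}

\emph{Step 4: A fixed point.} Map each point $(r,w,c)$ of the box $[R_0,r_1]\times[w_0,w_1]\times[0,c_1]$ to the point of the box nearest to
\[
\big(r+B,\ \ w+k-p(0),\ \ c+\Lambda-\alpha\big).
\]
By Brouwer's theorem there is a fixed point. At this point, each of the three increments can be negative only if its coordinate is at the lower end, and positive only if it is at the upper end. Thus (a) and (b) give $\Lambda=\alpha$. Then (c) and (d) give $p(0)=k$, so the corridor is balanced. Then (e) gives $B\ge0$. Since no calibrated corridor exists, $B>0$ and $r=r_1$. Recall that $r_1\in(R_0,\gamma)$ was arbitrary.

\emph{Step 5: The claims are bounded.} Take a balanced corridor with rate $r$ and $B>0$, and let $s=0$. Then $\E(\lambda_t)\le\E(N_t)=k$. By \eqref{net} and Jensen's inequality, $\E(\Do_t-\Co_t)\le\mu t+r^{-1}\log k$. Therefore
\[
ka<u(0)\le\alpha\int_0^\infty e^{-\alpha t}\,\E(\Do_t-\Co_t)\,dt\le\frac\mu\alpha+\frac{\log k}r .
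\]
Let $j>0$ satisfy $\Pi((j,\infty))>0$, let $T$ be the time of the first claim larger than $j$, and let $\eta>0$. Consider the event $E$ that $T\le1$ and $L_{t'}-L_t\le\eta$ for all $t\le t'<T$. It has positive probability, does not depend on $r$, and is independent of $\xi_T$. On $E$ we have $S_{T-}\le\eta$, and so $U_1\ge\xi_T-\eta-a$. Hence
\[
ke^\alpha\ge\E(e^{rU_1})\ge k^{-1}\,\P(E)\,\E\big(e^{r(\xi_T-\eta-\mu/(\alpha k))}\big)\qquad\text{for all }r\in(R_0,\gamma).
\]
If $\gamma<\infty$, then \eqref{ass} implies $\int_{(1,\infty)}e^{r\xi}\,\Pi(d\xi)\to\infty$ as $r\nearrow\gamma$, which contradicts this bound for $j=1$. So $\gamma=\infty$. Letting $r\to\infty$ gives $\xi_T\le\eta+\mu/(\alpha k)$ a.s. Since $j$ and $\eta$ were arbitrary, the claims are bounded by $\mu/(\alpha k)$. \qed

\medskip
The next lemma plays the role of Lorden's bound on the overshoot of a random walk \cite{Lorden}, but it is uniform over strategies. Its proof uses only Step 1 of the proof of Theorem \ref{main}.

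\begin{lem}\label{over}
For a calibrated corridor there is $d<\infty$ such that $\E(N_\tau|X_\tau|;\tau<\infty)\le dN_0$ for all $x$, all starting points and all attainable strategies. If there are no claims, then $d=0$ will do.
\end{lem}
\begin{proof}
Since $|X_\tau|\le\xi_\tau$, any upper bound for the claims can serve as $d$. Suppose that the claims are unbounded. At a claim of size $\xi$ the process $S$ does not increase, and $\xi-w-a\le\Delta U\le\xi$. Hence
\begin{equation}\label{jump}
e^{R(\xi-w-a)}\le N_t/N_{t-}\le ke^{R\xi}.
\end{equation}
Let $n_0:=w+a+1/R$ and $h:=\Pi((n_0,\infty))>0$. By It\^o's formula, $N\log N$ is the sum of a local martingale, a continuous non-decreasing process and $\sum N_{t-}f(N_t/N_{t-})$, where $f(y)=y\log y-y+1$. We have $f\ge0$, and $f(y)\ge1$ for $y\ge e$. By \eqref{jump}, each claim above $n_0$ contributes at least $N_{t-}$ to the sum. Thus $N\log N-h\int N\,dt$ is a local submartingale. Together with \eqref{G}, this shows that $N\Xi+(h/R)\int N\,dt$ is a local supermartingale.

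Put $\varphi(\xi):=k\xi e^{R\xi}$, so that $N_t\xi_t\le N_{t-}\varphi(\xi_t)$. As $R<\gamma$, we can choose $n>K$ with $\int_{(n,\infty)}\varphi\,d\Pi\le h/(2R)$. Then
\[
H_t:=N_t(\Xi_t+n)+\sum_{t'\le t}N_{t'-}\varphi(\xi_{t'})\ind{\xi_{t'}>n}+\frac h{2R}\int_0^tN_{t'}\,dt'
\]
is a local supermartingale. For $y\ge0$ let $T:=\inf\{t:X_t\le y\}$. By \eqref{Xi}, the first term of $H$ is non-negative before $\tau$. It can be negative at $\tau$ only if $\xi_\tau>n$, and then the jump of the second term makes up for it. On $\{T<\tau\}$ we therefore have
\[
H_t-H_T\ge\frac h{2R}\int_T^tN_{t'}\,dt'-N_T(y+K'+n),\qquad T\le t\le\tau .
\]
The last term is integrable, since $\E(N_T;T<\infty)\le N_0$. Localization and Fatou's lemma give
\[
\E\int_0^\tau N_t\ind{X_t\le y}\,dt\le\frac{2R}h\,(y+K'+n)\,N_0 .
\]
If $|X_\tau|>1$, then $\xi_\tau>1$ and $X_{\tau-}\le\xi_\tau$. The compensation formula now yields
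\[
\E(N_\tau|X_\tau|;\tau<\infty)\le N_0+\int_{(1,\infty)}\varphi(\xi)\,\E\Big(\int_0^\tau N_t\ind{X_t\le\xi}\,dt\Big)\Pi(d\xi)\le dN_0,
\]
where $d:=1+(2R/h)\int_{(1,\infty)}\varphi(\xi)(\xi+K'+n)\,\Pi(d\xi)<\infty$.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{wiener}:}
Let $R\in(R_0,\infty]$ be arbitrary for the moment. The denominator $\chi(q)$ in \eqref{Req} is positive on $[0,R_0]$. The solution of $q'=-\chi(q)/\sigma^2$ with $q(0)=R_0$ therefore decreases, and it reaches $0$ at the point $w$ in \eqref{weq}. Put $p(s):=\exp\int_s^wq$. Then $p$ is decreasing, $\log p(0)$ is the integral in \eqref{Req}, and
\[
p(w)=1,\qquad p'(w)=0,\qquad p'(0)=-R_0\,p(0).
\]
From $p'=-qp$ and $p''=(q^2-q')p$ we see that $p$ solves
\begin{equation}\label{ode}
\tfrac12\sigma^2f''+(\mu-\alpha/R)f'=\alpha f .
\end{equation}
The function $F(s):=\int_0^sp-p(0)/R$ also solves \eqref{ode}, since $F'$ does and the equation holds at $s=0$. Evaluating at $w$ gives $F(w)=\mu/\alpha-1/R$. Hence $\tilde u:=F+p/R$ solves \eqref{ode} with
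\[
\tilde u(0)=0,\qquad\tilde u'(0)=(1-R_0/R)\,p(0),\qquad\tilde u'(w)=1,\qquad\tilde u(w)=\mu/\alpha .
\]

For $R=\infty$ we also have $\tilde u''(w)=0$. The equation \eqref{ode} with $\tilde u(0)=0$, $\tilde u'(w)=1$ and $\tilde u''(w)=0$ characterizes the optimal barrier and value function without injection and regulation, see \cite[Section 3.1]{LL}. So $p(0)=k^*$ in this case. The integral in \eqref{Req} is continuous and strictly decreasing in $R$. It tends to infinity as $R\searrow R_0$, because $\chi$ then acquires a simple zero at $q=R_0$. This proves the statements about \eqref{Req}.

Now let $R$ solve \eqref{Req}, so that $p(0)=k$, and consider the corridor \eqref{weq}. Here $\Co=\theta I$ and $RU=R_0I$. It\^o's formula and the boundary conditions show that $N$ is a local martingale. It is a martingale by \ref{P3}. In the same way, $\tilde u'(0)=\theta k$ and $\tilde u'(w)=1$ give $u=\tilde u$. Thus $B=0$ and the corridor is calibrated. The remaining formulas follow from \ref{IIb} with $d=0$ and Lemma \ref{props}, since $z(w)=w-R^{-1}\log k$. \qed

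\medskip\noindent\textbf{Proof of Corollary \ref{expo}:}
Condition \eqref{ass} holds and the claims are unbounded, so we are in case \ref{caseII}. Since $L$ increases between claims and no transactions follow $\tau$, bankruptcy can occur only at a claim with $\xi_\tau>X_{\tau-}$. Let $\nu$ be the claim intensity. For every admissible strategy, the compensation formula gives
\[
\P(\tau<\infty)=\nu\,\E\int_0^\tau e^{-\gamma X_t}dt,\qquad\Psi=\frac{\gamma}{\gamma-R}\,\nu\,\E\int_0^\tau e^{-\gamma X_t}dt .
\]
Thus $\P(\tau<\infty)=(1-R/\gamma)\Psi$, and the result follows from \ref{IIa}. \qed

\begin{thebibliography}{99}
\small
\bibitem{AA} S.~Asmussen and H.~Albrecher. \emph{Ruin Probabilities}. World Scientific, 2nd edition, 2010.
\bibitem{AWZ} B.~Avanzi, B.~Wong and J.~Zhu. Balancing shareholder value and financial stability under a reduced-form liquidation model. arXiv:2606.28706, 2026.
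\bibitem{AGLW} F.~Avram, D.~Goreac, J.~Li and X.~Wu. Equity cost induced dichotomy for optimal dividends with capital injections in the Cram\'er--Lundberg model. \emph{Mathematics}, 9(9):931, 2021.
\bibitem{APP} F.~Avram, Z.~Palmowski and M.~R. Pistorius. On the optimal dividend problem for a spectrally negative L\'evy process. \emph{Ann. Appl. Probab.}, 17, 2007.
\bibitem{BCLW} E.~Bayraktar, E.~Chevalier, V.~Ly~Vath and Y.~Wang. Tractable bank capital structure: optimal control under Basel III constraints. arXiv:2603.14557, 2026.
\bibitem{GGS} J.~Gaier, P.~Grandits and W.~Schachermayer. Asymptotic ruin probabilities and optimal investment. \emph{Ann. Appl. Probab.}, 13, 2003.
\bibitem{GK} L.~Gajek and {\L}.~Kuci\'nski. Complete discounted cash flow valuation. \emph{Insurance Math. Econom.}, 73, 2017.
\bibitem{Gerber} H.~U. Gerber. On the probability of ruin in the presence of a linear dividend barrier. \emph{Scand. Actuar. J.}, 1981.
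\bibitem{Grandits} P.~Grandits. An optimal consumption problem in finite time with a constraint on the ruin probability. \emph{Finance Stoch.}, 19, 2015.
\bibitem{Hipp} C.~Hipp. Company value with ruin constraint in Lundberg models. \emph{Risks}, 6, 2018.
\bibitem{HS} C.~Hipp and H.~Schmidli. Asymptotics of ruin probabilities for controlled risk processes in the small claims case. \emph{Scand. Actuar. J.}, 2004.
\bibitem{JK} E.~Jouini and H.~Kallal. Martingales and arbitrage in securities markets with transaction costs. \emph{J. Econom. Theory}, 66, 1995.
\bibitem{LL} K.~Lindensj\"o and F.~Lindskog. Optimal dividends and capital injection under dividend restrictions. arXiv:1902.06294, 2019.
\bibitem{LZ} A.~L{\o}kka and M.~Zervos. Optimal dividend and issuance of equity policies in the presence of proportional costs. \emph{Insurance Math. Econom.}, 42, 2008.
\bibitem{Lorden} G.~Lorden. On excess over the boundary. \emph{Ann. Math. Statist.}, 41, 1970.
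\bibitem{MM} A.~Marcet and R.~Marimon. Recursive contracts. \emph{Econometrica}, 87, 2019.
\bibitem{MZ} J.~Miao and Y.~Zhang. A duality approach to continuous-time contracting problems with limited commitment. \emph{J. Econom. Theory}, 159, 2015.
\bibitem{NDL} C.~Nie, D.~C.~M. Dickson and S.~Li. Minimizing the ruin probability through capital injections. \emph{Ann. Actuar. Sci.}, 5, 2011.
\bibitem{Noba} K.~Noba. On the optimality of double barrier strategies for L\'evy processes. \emph{Stochastic Process. Appl.}, 131, 2021.
\bibitem{Paulsen} J.~Paulsen. Optimal dividend payouts for diffusions with solvency constraints. \emph{Finance Stoch.}, 7, 2003.
\bibitem{RRS} J.-F. Renaud, A.~Roch and C.~Simard. An optimization dichotomy for capital injections and absolutely continuous dividend strategies. arXiv:2311.10191, 2023.
\bibitem{TW} J.~Thomas and T.~Worrall. Self-enforcing wage contracts. \emph{Rev. Econom. Stud.}, 55, 1988.
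\bibitem{Whitt} W.~Whitt. \emph{Stochastic-Process Limits}. Springer, 2002.
\end{thebibliography}

\end{document}
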